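# Polynomial-Time and Nearly Exact Certification of (Graph) Neural Networks Against Feature Poisoning and Backdoors

Claude

*Autonomous unpublished manuscript*

## Abstract

QPCert (Gosch et al., 2025) certifies infinitely wide (graph) neural networks against feature poisoning and backdoors. It solves a mixed-integer linear program (MILP) with two binary variables per labeled node, and it can fail on robust nodes. We improve both its complexity and its tightness. Fix a tolerance $\varepsilon$ and a bound $\Lambda$ on the scale of the data and the total loss weight. For every kernel and graph, we compute in deterministic polynomial time a sound lower bound on the poisoned margin that is at least the MILP value minus $\varepsilon$. For MLPs with any number of labels, and for several classes of graph networks, we come within $\varepsilon$ of the *true* worst-case margin under $\ell_1$, $\ell_2$ and $\ell_\infty$ perturbations. The key result is that a sample of size independent of the dataset size and the feature dimension determines this margin up to $\varepsilon$. Hardness results show that neither the scale bound nor the restriction on graph networks can be dropped.

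## 1 Introduction

An adversary who slightly edits training features can change what a model learns. A backdoor adversary also edits the test input. A *white-box certificate* uses the learning rule to prove that no admissible edit changes a given prediction.

Gosch et al. (2025) obtained such a certificate for wide Graph Neural Networks (GNNs), viewed as Support Vector Machines (SVMs) with the Neural Tangent Kernel (NTK). Their main theorem bounds the worst-case margin from below by a MILP built from entrywise kernel bounds. They name two limitations. With $m$ labeled nodes, the MILP has $2m$ binary variables. Moreover, it lets kernel entries vary independently, which no attack can do. Later exact certificates concern label flips or require another mixed-integer program (Table 1).

**Table 1.** White-box poisoning certificates. The last two rows take $\varepsilon$, $\Lambda$ and the coupling width (Sec. 2), where it is used, as fixed.

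| Certificate | Attack | Guarantee | Cost |
|---|---|---|---|
| Sabanayagam et al. (2025) | labels | exact | MILP |
| Mohgaonkar et al. (2026) | labels | exact for small $C$ | polynomial |
| Sosnin et al. (2026) | features, labels | exact for a fixed training run | mixed-integer quadratic |
| QPCert | features | sound | MILP |
| **Theorem 3.5(a)** | any with kernel bounds | sound, $\ge$ QPCert $-\,\varepsilon$ | polynomial |
| **Theorem 3.5(b)** | features | sound, $\ge$ true margin $-\,\varepsilon$ | polynomial |

We develop a subsampling certificate called SubCert. Our **contributions** are:

**(i)** Wherever QPCert applies, SubCert certifies every node that QPCert certifies with slack above $\varepsilon$, in time polynomial in $m$.

**(ii)** We give, to our knowledge, the first polynomial-time approximation scheme for the true margin under feature poisoning. It covers MLPs with any $m$, and SGC, GIN and (A)PPNP on all graphs with fixed $m$. On planar graphs of bounded degree it covers GCN, GraphSAGE, SGC, GIN and APPNP with any $m$.

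**(iii)** Under the Exponential Time Hypothesis (ETH), (i) requires exponential dependence on $\Lambda$. For GCN and GraphSAGE on general graphs, no scheme as in (ii) exists unless P = NP, even for $m=2$.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $z_+=\max(z,0)$. The Euclidean and Frobenius norms are $\|\cdot\|$, and $|D|$ is the sum of the absolute entries of a matrix $D$. Running times omit a fixed polynomial in the input length. Kernels and convex programs are evaluated numerically, which suffices because all our estimates allow additive error.

## 2 Preliminaries

A graph has $n$ nodes with features $X\in\mathbb R^{n\times d}$. Nodes $i\in[m]$ have labels $y_i\in\{\pm1\}$, the test node is $t$, and $I=[m]\cup\{t\}$.

**Perturbation Model.** The adversary moves the features of each node in a set $\mathcal U$ by at most $\delta$ in the $\ell_p$ norm, where $p\in\{1,2,\infty\}$. Backdoors correspond to $t\in\mathcal U$. The clean kernel matrix is $Q$, and $\mathcal A(Q)$ is the set of attainable kernel matrices.

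**Learning Setup.** Given feature vectors $\Phi_i$ with Gram matrix $\tilde Q$, the SVM computes
$$w^*=\arg\min_w\ \tfrac12\|w\|^2+C\sum_{i\le m}\big(1-y_i\langle w,\Phi_i\rangle\big)_+$$
and predicts $f(\tilde Q)=\langle w^*,\Phi_t\rangle$. As in QPCert, this SVM represents the infinitely wide network (Chen et al., 2021). With $\sigma=\operatorname{sgn}f(Q)$, the *worst-case margin* is
$$V^*=\inf_{\tilde Q\in\mathcal A(Q)}\sigma f(\tilde Q).$$
Any positive lower bound on $V^*$ certifies $t$.

**The QPCert Program.** Let $Q'$ be any real matrix. We call $\alpha\in[0,C]^m$ a *KKT point* of $Q'$ if the margins $z_i=\sum_jy_iy_j\alpha_jQ'_{ij}$ satisfy $\alpha_i=C$ when $z_i<1$ and $\alpha_i=0$ when $z_i>1$. Given entrywise bounds $Q^L,Q^U$ on $\mathcal A(Q)$, the MILP has value
$$V_{\rm MILP}=\min\Big\{\sigma\sum_iy_i\alpha_iQ'_{ti}:\ Q^L\le Q'\le Q^U,\ \alpha\text{ a KKT point of }Q'\Big\}.$$
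Indeed, its variables $Z_{ij}$ are the products $\alpha_jQ'_{ij}$, and its binary variables encode the two implications. The main theorem of Gosch et al. (2025) amounts to $V_{\rm MILP}\le V^*$.

**Kernels.** For nearly exact certification we consider
$$\Phi_i=\sum_{k\le n}M_{ik}\,\phi\big((N\tilde X)_k\big),\tag{1}$$
where $M,N$ are fixed matrices, $\tilde X$ is the perturbed feature matrix, and $\phi$ is the feature map of a fixed *admissible* kernel $\kappa$. Admissible means that $\kappa(z,z')$ is an efficiently computable function of the Gram matrix of $z,z'$ and is positive semidefinite (PSD) in every dimension. We also require that, on vectors of norm at most $R\ge1$, this function is bounded and $\frac12$-Hölder with constants $\mathrm{poly}(R)$.

An index $k$ is *relevant* if $M_{ik}\neq0$ for some $i\in I$. An instance has *scale* $\Lambda\ge1$ if $\Lambda$ bounds $Cm$, the sums $\sum_k|M_{ik}|$ for $i\in I$, and $\|(N\tilde X)_k\|$ for all relevant $k$ and all attacks.

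**Coupling Width.** A partition of the relevant indices into *blocks* has *width* $b$ if:

1. Every block has at most $b$ elements.
2. For each $u\in\mathcal U$, the relevant $k$ with $N_{ku}\ne0$ lie in one block.
3. For all but at most $b$ labeled nodes $i$, the support of the row $M_i$ lies in one block.

A labeled node supported in one block is *local* to that block. The other labeled nodes and $t$ are *global*.

## 3 SubCert: Certification by Subsampling

We proceed in three steps. **(1)** We approximate the prediction by an average over SVMs trained on a few blocks. **(2)** We replace the perturbations of each block by a finite alphabet. **(3)** We show that the best attack on a small sample of blocks has nearly the same value as the best attack on all of them.

**A Reformulation as an Average.** The first step leads to the following class of problems.

**Definition 3.1 (Gram problem).** There are $h$ blocks. Block $c$ has a matrix $Z_c\in\mathbb R^{b\times d}$ and a perturbation set
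$$\mathcal P_c=\{N_c\Gamma:\ \text{every row of }\Gamma\text{ has }\ell_p\text{ norm at most }\delta\}\subset\mathbb R^{b\times d}.$$
All rows of $Z_c$ and of matrices in $\mathcal P_c$ have Euclidean norm at most 1. An attack $P\in\prod_c\mathcal P_c$ gives
$$G(P)_{cc'}=(Z_c+P_c)(Z_{c'}+P_{c'})^\top.$$
For $J\in[h]^r$, the matrix $G(P)_J=(G(P)_{J_\ell J_{\ell'}})_{\ell,\ell'\le r}$ lies in the set $\mathcal K$ of PSD $rb\times rb$ matrices with diagonal at most 4. Each $J$ has an efficiently computable payoff $F_J:\mathcal K\to[-L,L]$ satisfying $|F_J(G)-F_J(G')|\le L\|G-G'\|^{1/4}$, where $L\ge1$. For a distribution $\nu$ on $[h]$, define
$$\mathrm{opt}(\nu)=\min_P\ \mathbb E_{J\sim\nu^r}F_J(G(P)_J).$$

An instance of scale $\Lambda$ and width $b$ supplies such blocks. Divide the rows of $NX$ and their perturbations by $\Lambda$, and pad with zero rows. Condition 2 makes the attack set a product.

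**Proposition 3.2 (Averaging).** *For such an instance and any $r$, there are a distribution $\nu$ and payoffs $f_J$, with $L=\mathrm{poly}(b\Lambda)$, such that every attack $P$ and its kernel $\tilde Q$ satisfy*
$$\mathbb E_{J\sim\nu^r}\big|f_J(G(P)_J)-f(\tilde Q)\big|\le\mathrm{poly}(b\Lambda)\,r^{-1/4}.$$

The proof is in App. B.

**A Finite Adversary.** A direct discretization of $\mathcal P_c$ can be exponential in $d$. We need only approximate Gram matrices, in the seminorm
$$|D|_\nu=\mathbb E_{(c,c')\sim\nu^2}|D_{cc'}|+\mathbb E_{c\sim\nu}|D_{cc}|.$$

**Proposition 3.3 (Compression).** *Let $h\ge3$ and $0<\eta\le\frac12$. In time $\exp(\mathrm{poly}(b\log h/\eta))$ one can construct alphabets $A_c$, with $\log|A_c|\le\mathrm{poly}(b\log h/\eta)$, and $b\times b$ matrices $\hat G_{cc'}(a_c,a_{c'})$ with the following property. For every $\nu$, the sets $\{G(P):P\in\prod_c\mathcal P_c\}$ and $\{\hat G(a):a\in\prod_cA_c\}$ are within Hausdorff distance $\eta$ in $|\cdot|_\nu$.*

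The proof is in App. D.

**A Small Sample Suffices.** Let $\nu_s$ be the empirical distribution of $s$ independent draws from $\nu$. Sampling repeatedly removes the remaining dependence on $\log h$ (App. E).

**Proposition 3.4 (Subsampling).** *There is a universal $\beta>0$ such that every Gram problem satisfies*
$$\mathbb E\,|\mathrm{opt}(\nu_s)-\mathrm{opt}(\nu)|\le\mathrm{poly}(Lrb)\,s^{-\beta}.$$
*For $h\ge2$ and $\varepsilon\in(0,1)$, one can compute $\mathrm{opt}(\nu)$ within $\varepsilon$ deterministically in time $h^{\mathrm{poly}(Lrb/\varepsilon)}$. With failure probability $\xi\le\frac12$, time $2^{\mathrm{poly}(Lrb/\varepsilon)}\log(1/\xi)$ suffices.*

This handles bounded width. For arbitrary graphs and kernels, we let each node choose its feature vector freely and penalize violations of the entrywise bounds. The resulting problem has width 1. A penalty of polynomial size makes it as tight as the MILP up to $\varepsilon$, which gives our main result (App. F).

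**Theorem 3.5 (SubCert).** *Let $\varepsilon\in(0,1)$.*

**(a)** *Let $\mathcal A(Q)$ be any set of PSD matrices containing $Q$, with entrywise bounds $Q^L,Q^U$. Let $\Lambda\ge1$ bound $Cm$ and $\tilde Q_{ii}^{1/2}$ for all $i\in I$ and $\tilde Q\in\mathcal A(Q)$. From $\Lambda$ and the data of the MILP, a deterministic algorithm computes in time $(m+1)^{\mathrm{poly}(\Lambda/\varepsilon)}$ a number $V$ with*
$$V_{\rm MILP}-\varepsilon\ \le\ V\ \le\ V^*.$$

**(b)** *Given an instance of (1) with scale $\Lambda$ and a partition of width $b$, a deterministic algorithm computes in time $n^{\mathrm{poly}(b\Lambda/\varepsilon)}$ a number $V$ with*
$$V^*-\varepsilon\ \le\ V\ \le\ V^*.$$

*With failure probability $\xi\le\frac12$, both tasks take time $2^{\mathrm{poly}(b\Lambda/\varepsilon)}\log(1/\xi)$, where $b=1$ in (a).*

In both parts, $V>0$ certifies $t$. In part (b), $V<-\varepsilon$ also proves that a successful attack exists.

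### 3.1 SubCert for Common GNNs

Let $\vartheta$ be the angle between $z$ and $z'$, and define
$$\kappa_R(z,z')=\|z\|\|z'\|\,\frac{2(\pi-\vartheta)\cos\vartheta+\sin\vartheta}{\pi},\qquad \kappa_R^+(z,z')=\kappa_R\big((z,1),(z',1)\big).$$
The angular factor is bounded and Lipschitz in $\vartheta$, so both kernels are $O(R)$-Lipschitz on vectors of norm at most $R\ge1$. By Fact A.2, pairs of vectors whose Gram matrices differ by $\eta$ can be aligned to within $O(\sqrt\eta)$. Both kernels are therefore admissible.

**Table 2.** The one-hidden-layer NTKs tabulated by Gosch et al. (2025), in the form (1). Here $A$, $S$ and $S_{\rm PR}$ are the adjacency, structure and PageRank matrices, $\epsilon_0$ is the GIN constant, and $\Delta$ is the maximum degree.

| Model | $M$ | $N$ | $\kappa$ | Width |
|---|---|---|---|---|
| MLP | $\mathrm{Id}$ | $\mathrm{Id}$ | $\kappa_R^+$ | $1$ |
| (A)PPNP | $S_{\rm PR}$ | $\mathrm{Id}$ | $\kappa_R^+$ | $m$ |
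| SGC | $\mathrm{Id}$ | $S^2$ | $2\langle z,z'\rangle$ | $m+1$ |
| GIN | $\mathrm{Id}$ | $(1+\epsilon_0)\mathrm{Id}+A$ | $\kappa_R^+$ | $m+1$ |
| GCN | $S$ | $S$ | $\kappa_R$ | $(m+1)(\Delta+1)$ |
| GraphSAGE | $S+\mathrm{Id}$ | $S+\mathrm{Id}$ | $\kappa_R$ | $(m+1)(\Delta+1)$ |

The first two rows use singleton blocks, and the others use a single block. On planar graphs, separators remove the dependence on $m$ (App. F).

**Corollary 3.6 (Planar graphs).** *Suppose the graph is planar and every ball of radius $K$ has at most $B$ nodes. Suppose that, for each $i$, all $k$ with $M_{ik}\ne0$ and all $u$ with $M_{ik}N_{ku}\ne0$ lie within distance $K$ of $i$. Then the guarantee of Theorem 3.5(b) is achievable in time $n^{\mathrm{poly}(B\Lambda/\varepsilon)}$, for any $m$.*

For GCN, SGC, GraphSAGE and GIN one can take $K=2$. For APPNP, $K$ is the number of propagation steps.

## 4 Hardness Results

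The next theorem explains why scale and width appear in Theorem 3.5. It is proved in App. G.

**Theorem 4.1.**

**(a)** *In the setting of Theorem 3.5(a), deciding whether $V_{\rm MILP}>0$ is NP-hard, even when $V_{\rm MILP}=V^*$. Under ETH, no deterministic algorithm meets the guarantee of Theorem 3.5(a) for $\varepsilon=1/100$ in time $2^{o(\Lambda)}\mathrm{poly}(m)$.*

**(b)** *There is $\varepsilon_1>0$ such that distinguishing $V^*\ge\varepsilon_1$ from $V^*\le-\varepsilon_1$ is NP-hard for row-normalized GCN and for GraphSAGE. This holds for every $p$, with $m=2$, $d=1$ and $\Lambda=2$.*

## 5 Discussion

**How Much Tighter Can SubCert Be?** Take an SGC on the path $1-u-2$ with an isolated test node, using row normalization with self-loops. For $0<\mu\le\frac12$, let
$$(x_1,x_u,x_2,x_t)=(4\mu,0,-4\mu,1),\quad y=(1,-1),\quad C=\tfrac18,\quad \mathcal U=\{u\}.$$
Moving $x_u$ to $\gamma$ gives the labeled nodes aggregated features $\pm\mu+5\gamma/12$. For $\delta\le6/5$, all margins stay below 1, so $\alpha=(C,C)$ and $V^*=\mu/2$.

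Any valid entrywise bounds let the MILP use opposite values of $\gamma$ in $Q'_{t1}$ and $Q'_{t2}$. Hence $V_{\rm MILP}\le\mu/2-5\delta/24$. QPCert fails from radius $12\mu/5$ onward, whereas Theorem 3.5(b) with $\varepsilon<\mu/2$ certifies radius $6/5$. The ratio is unbounded as $\mu\to0$.

**How Scalable Is SubCert?** Bounded $Cm$ corresponds to an average loss with fixed regularization. For $p=\infty$, the scale also includes the Euclidean size $\delta\sqrt d$ of a perturbation. Part (a) remains subexponential in $m$ while $\Lambda/\varepsilon\le m^c$, for a small universal $c>0$. Our exponents are large, so the improvement is in asymptotic complexity. We claim no speedup over MILP solvers on current benchmarks.

**Is SubCert Deterministic?** The main version averages over all samples and cannot fail. Only the faster version is randomized. Both certify the kernel model, and we prove nothing new about networks of finite width.

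## 6 Related Work

**White-Box Poisoning Certificates.** The closest work is Gosch et al. (2025), whose model and NTK formulas we use. Sabanayagam et al. (2025) give an exact MILP for label flips. Mohgaonkar et al. (2026) make label certification polynomial when $C$ is small enough that all dual variables equal $C$. Our results allow the active constraints to change under attack. Sosnin et al. (2024) and Lorenz et al. (2024) bound the parameters reachable during training. Sosnin et al. (2026) encode a whole training run exactly, without a polynomial running-time bound.

**Other Poisoning Certificates.** Levine and Feizi (2021) certify a vote among models trained on parts of the data. Here, subsamples serve only the analysis, and the certified model is trained on all the data. Gosch et al. (2026) address label and structure poisoning of GNNs.

**Subsampling and Stability.** Subsampling of dense constraint satisfaction problems goes back to Goldreich et al. (1998) and Alon et al. (2003). Barak et al. (2011) extend it to basic semidefinite programs through dimension reduction and discretization, and we follow their plan. Our vectors are confined to $\ell_p$ neighborhoods of given high-dimensional data, which is what requires Proposition 3.3 and the repeated sampling.

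Lemma C.1 is a weighted version of these known sampling theorems. Its proof uses the entropy conditioning argument of Raghavendra and Tan (2012) and Brandão and Harrow (2013). Controlling a retrained model by a duality gap is also established; see Hanada et al. (2016).

## 7 Conclusion

At fixed scale and tolerance, the guarantee of QPCert can be obtained in polynomial time. At bounded coupling width, so can the true worst-case margin. Practical exponents remain open, as does the complexity of nearly exact certification for SGC, GIN and APPNP with many labels on general graphs.

## A Stability Estimates

In this appendix each labeled point may have its own loss weight $C_i>0$.

**Lemma A.1.** *Let $G$ be the Gram matrix of the $\Phi_i$ and let $w^*$ be the SVM solution. For $\alpha\in\prod_i[0,C_i]$, put $\psi_i(z)=(C_i-\alpha_i)(1-z)_++\alpha_i(z-1)_+$. Every $w$ satisfies*
$$\tfrac12\|w-w^*\|^2\le\tfrac12\Big\|w-\sum_i\alpha_iy_i\Phi_i\Big\|^2+\sum_i\psi_i(y_i\langle w,\Phi_i\rangle).\tag{2}$$
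*Moreover, every real matrix $Q'$ has a KKT point, and each KKT point $\alpha$ satisfies*
$$\Big|\sum_iy_i\alpha_iQ'_{ti}-f(G)\Big|\le\sum_iC_i|Q'_{ti}-G_{ti}|+\Big(2G_{tt}\sum_{i,j}C_iC_j|Q'_{ij}-G_{ij}|\Big)^{1/2}.\tag{3}$$

*Proof.* The right side of (2) is the primal value at $w$ minus the dual value $\sum_i\alpha_i-\frac12\|\sum_i\alpha_iy_i\Phi_i\|^2$. Weak duality and 1-strong convexity give (2).

Let $z(\alpha)$ be the margins under $Q'$. The KKT points are the fixed points of the map that projects $\alpha+\mathbf 1-z(\alpha)$ onto the box. One exists by Brouwer's theorem.

For a KKT point, take $w=\sum_i\alpha_iy_i\Phi_i$. The function $\psi_i$ is $C_i$-Lipschitz and vanishes at $z_i(\alpha)$. Also,
$$|z_i(\alpha)-y_i\langle w,\Phi_i\rangle|\le\sum_jC_j|Q'_{ij}-G_{ij}|.$$
Thus (2) bounds $|\langle w-w^*,\Phi_t\rangle|$ by the second term of (3). The first term bounds the difference between $\langle w,\Phi_t\rangle$ and $\sum_iy_i\alpha_iQ'_{ti}$. ∎

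**Fact A.2.** *If $P,P'\in\mathbb R^{b\times d}$ and $d\ge b$, some orthogonal $O$ satisfies $\|P'-PO\|^2\le|P'P'^\top-PP^\top|$.*

This follows by polar decomposition from the inequality $\|A^{1/2}-B^{1/2}\|^2\le\|A-B\|_{\rm tr}$ for PSD matrices (Powers and Størmer, 1970), since $\|\cdot\|_{\rm tr}\le|\cdot|$.

## B Proof of Proposition 3.2

Let $m_c$ count the labeled nodes local to block $c$. Define
$$\nu_c=\frac1W\Big(Cm_c+\sum_{i\text{ global}}\ \sum_{k\in c}|M_{ik}|\Big).$$
The normalizer satisfies $W\le(b+2)\Lambda$, and every $\nu_c$ is positive. Let $\Phi_{i,c}$ be the part of the sum (1) with $k\in c$.

For $J\in[h]^r$, build an SVM as follows.

- For each $\ell\le r$, include a copy of every node local to $J_\ell$, with weight $C/(r\nu_{J_\ell})$.
- Give each global node the feature $\Phi_i^J=\frac1r\sum_\ell\Phi_{i,J_\ell}/\nu_{J_\ell}$. Labeled global nodes keep weight $C$.

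Let $w_J$ be its solution and $f_J=\langle w_J,\Phi_t^J\rangle$.

The total weight is at most $W+\Lambda$. Each kernel entry is a linear combination of values of $\kappa$, with absolute coefficients summing to at most $(W+\Lambda)^2$. Treating the $r$ positions as separate blocks defines $f_J$ on all of $\mathcal K$. Admissibility and (3) show that $f_J$ is bounded and $\frac14$-Hölder with constant $\mathrm{poly}(b\Lambda)$.

Fix an attack, and let $w^*,\alpha^*$ solve the full SVM. In the sampled SVM, assign dual value $\alpha_i^*/(r\nu_{J_\ell})$ to each local copy and $\alpha_i^*$ to each labeled global node. Apply (2) to the sampled SVM with this dual point and $w=w^*$. There are three contributions.

- The vector represented by the dual point is an average of $r$ independent vectors with mean $w^*$ and norm at most $\mathrm{poly}(b\Lambda)$. So the first term has expectation at most $\mathrm{poly}(b\Lambda)/r$.
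- The terms $\psi_i$ of local copies vanish, by optimality of $\alpha^*$.
- The term of a global node is at most $C\|w^*\|\|\Phi_i^J-\Phi_i\|$. Since $\Phi_i^J$ is an unbiased average, $\mathbb E\|\Phi_i^J-\Phi_i\|\le\mathrm{poly}(b\Lambda)/\sqrt r$.

Therefore $\mathbb E\|w_J-w^*\|\le\mathrm{poly}(b\Lambda)r^{-1/4}$. The claim follows from
$$f_J-f(\tilde Q)=\langle w_J-w^*,\Phi_t^J\rangle+\langle w^*,\Phi_t^J-\Phi_t\rangle.\qquad∎$$

## C Subsampling over Finite Alphabets

**Lemma C.1.** *Let variables $a_1,\dots,a_h$ range over alphabets of size at most $q\ge2$, and let each $g_J$ take values in $[0,1]$. Put*
$$\mathrm{val}_\nu(a)=\mathbb E_{J\sim\nu^r}\,g_J(a_{J_1},\dots,a_{J_r}),\qquad\mathrm{OPT}(\nu)=\min_a\mathrm{val}_\nu(a).$$
*Then $\mathbb E|\mathrm{OPT}(\nu_s)-\mathrm{OPT}(\nu)|=O(r\sqrt{\log q}\,s^{-1/4})$.*

*Proof.* Put $T=\lfloor\sqrt s\rfloor$. We may assume $s\ge16$ and $r\le T$, since otherwise the bound is trivial. Let $D=\mathrm{OPT}(\nu_s)-\mathrm{OPT}(\nu)$.

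*Upper deviation.* Fix a minimizer for $\nu$. Its value under $\nu_s$ has bias at most $r^2/s$, due to repeated sample positions. Changing one draw changes this value by at most $r/s$, so its variance is at most $r^2/s$ by the Efron–Stein inequality. Thus $\mathbb ED_+\le2r/\sqrt s$. Since $|D|=2D_+-D$, it remains to bound $\mathbb ED$ from below.

*Conditioning.* Let $J_1,\dots,J_s$ be the draws. Choose a minimizer $a$ as a function of $\nu_s$. The sequence $Y_\ell=(J_\ell,a_{J_\ell})$ is then exchangeable. Write $\mathsf H$ for entropy and $\mathsf I$ for mutual information. For $\tau\le2T$, independence of the draws gives
$$\mathsf I(J_{\tau+1};Y_{\le\tau})\le\frac{\mathsf I(J_{>\tau};Y_{\le\tau})}{s-\tau}\le\frac{\tau\log q}{s-\tau}\le\frac{4\log q}{\sqrt s}.\tag{4}$$

The numbers $H_\tau=\mathsf H(Y_{\tau+1}\mid Y_{\le\tau})$ are nonincreasing. We have $H_0\le\mathsf H(\nu)+\log q$, and (4) gives $H_{2T}\ge\mathsf H(\nu)-\log q$. By telescoping, some $\tau<T$ satisfies $H_\tau-H_{\tau+r}\le2r\log q/T$.

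Let $\mu$ be the conditional law of $Y_{\tau+1}$ given $Y_{\le\tau}$. The expected relative entropy of the conditional law of $(Y_{\tau+1},\dots,Y_{\tau+r})$ with respect to $\mu^r$ is
$$rH_\tau-\sum_{j=0}^{r-1}H_{\tau+j}\le\frac{2r^2\log q}T.$$
Obtain $\mu'$ from $\mu$ by replacing its first marginal with $\nu$ and keeping its conditional laws, chosen arbitrarily where undefined. Apply Pinsker's inequality to the last display and to (4), and use exchangeability. This shows that the law of $(Y_1,\dots,Y_r)$ is within total variation distance
$$\zeta=O(r\sqrt{\log q}\,s^{-1/4})$$
of the mixture $\mathbb E[(\mu')^r]$.

*Rounding.* Given $\mu'$, draw $a'_c\sim\mu'(\cdot\mid c)$ independently for all $c$, and independently draw $J'\sim\nu^r$. The tuple $(J'_\ell,a'_{J'_\ell})_{\ell\le r}$ can be coupled with a draw from $(\mu')^r$ by keeping the first value drawn for each variable. They agree unless that draw gives two different values to one variable.

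This event is impossible for $(Y_1,\dots,Y_r)$, so it has probability at most $\zeta$ under the mixture. Consequently,
$$\mathrm{OPT}(\nu)\le\mathbb E\,\mathrm{val}_\nu(a')\le\mathbb E\,g_{(J_1,\dots,J_r)}(a_{J_1},\dots,a_{J_r})+2\zeta\le\mathbb E\,\mathrm{OPT}(\nu_s)+\frac{r^2}s+2\zeta.\qquad∎$$

## D Proof of Proposition 3.3

It suffices to reach distance $O(b^4\eta^{1/4})$ and then decrease $\eta$ polynomially.

For $p\in\{1,2\}$ we take $A_c\subset\mathcal P_c$ and $\hat G=G$, so we only need to approximate each attack. We use *projected grids*. Given a $D$-dimensional space of $b\times d$ matrices, take an $\eta$-net of its ball of radius $2\sqrt b$, of size $(bD/\eta)^{O(D)}$. Project every net point onto the convex set $\mathcal P_c$. A matrix in this ball at distance $e$ from $\mathcal P_c$ is within $e+\eta$ of a projected point.

### D.1 Case $p=1$

Each row of a matrix in $\mathcal P_c$ ranges over an $\ell_1$ ball, whose radius is at most 1 by the Euclidean bound. Zeroing or permuting columns preserves $\mathcal P_c$.

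Call a coordinate *large* if some row of some $Z_c$ exceeds $\eta$ there in absolute value. There are at most $hb/\eta^2$ large coordinates. Let $K$ contain these and $\lceil hb/\eta^2\rceil$ others, or all coordinates if there are fewer.

Given an attack, zero each column of $P_c$ whose entries are all at most $\eta^2$ in absolute value. Each row moves by at most $\eta$ in Euclidean norm, and at most $b/\eta^2$ columns survive per block. One permutation of the coordinates that are not large, applied to all $P_c$, moves all surviving columns into $K$. It preserves $P_cP_{c'}^\top$ and changes each entry of $P_cZ_{c'}^\top$ by at most $2\eta$.

Let $A_c$ be the union of the projected grids over all choices of at most $b/\eta^2$ columns from $K$. This alphabet has the required size and approximates every Gram entry within $O(\eta)$.

### D.2 Case $p=2$

Put $k=\lceil\eta^{-2}\rceil$ and $\theta=\eta^4/k$. If $d<b^2/\theta^2+k+b$, use a projected grid of the whole space.

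Otherwise, consider every subspace $E$ spanned by at most $b^2/\theta^2$ rows of $Z_1,\dots,Z_h$. For each one, fix a $k$-dimensional subspace $F\subset E^\perp$. Let $A_c$ be the union over $E$ of the projected grids of matrices with rows in $E+F+\operatorname{rowspan}Z_c$. This alphabet has the required size. Now fix $\nu$ and an attack $P$.

*Choosing $E$.* Let $\Pi$ project onto $E$, and put $Y_c=Z_c(\mathrm{Id}-\Pi)$ and $\Sigma=\mathbb E_{c\sim\nu}Y_c^\top Y_c$. Start with $E=\{0\}$, so that $\operatorname{tr}\Sigma\le b$.

Suppose $\Sigma$ has an eigenvalue above $\theta$. Summing over the rows $y$ of $Y_c$ gives
$$\mathbb E_c\sum_y\langle y,\Sigma y\rangle=\operatorname{tr}\Sigma^2>\theta^2,\qquad\mathbb E_c\sum_y\|y\|^2\le b.$$
Some row therefore has $\langle y,\Sigma y\rangle>(\theta^2/b)\|y\|^2$. Adding the corresponding row of $Z_c$ to $E$ reduces $\operatorname{tr}\Sigma$ by more than $\theta^2/b$. After at most $b^2/\theta^2$ steps,
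$$\mathbb E_c\|Y_cv\|^2\le\theta\|v\|^2\quad\text{for all }v.\tag{5}$$

*Compressing the attack.* Let $\Pi_c$ project onto the span of the right singular vectors of $Y_c$ with singular values above $\eta$. Put $V_c=P_c(\Pi+\Pi_c)$ and $U_c=P_c-V_c$. For any row $w$ of $Z_c$ or $V_c$ and any $v\in E^\perp$,
$$|\langle w,v\rangle|\le\|Y_cv\|/\eta.\tag{6}$$

Let $T$ be a Gaussian Johnson–Lindenstrauss map into $F$, acting on rows. Its coefficients in orthonormal bases are independent $\mathcal N(0,1/k)$. It preserves squared norms in expectation. It changes an inner product of vectors of norm at most 1 by at most $\sqrt{2/k}$ in mean. Set $P'_c=V_c+U_cT$.

Each entry of $P'_cP_{c'}'^\top-P_cP_{c'}^\top$ or of $(P'_c-P_c)Z_{c'}^\top$ consists of at most one such error and at most four terms $\pm\langle w,v\rangle$. Here $v$ is a row of $U$ or $UT$ from one of the two blocks, and $w$ is a row of $Z$ or $V$ from the other. We bound these terms in three cases.

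- For independent blocks, (5) and (6) give mean absolute value at most $\sqrt\theta/\eta\le\eta$.
- For a single block and a row $v$ of $U_c$, the vector $v$ is orthogonal to the rows of $V_c$, and $\|Z_cv\|\le\eta$.
- For a single block and a row $v$ of $U_cT$, let $\Pi_F$ project onto $F$. By (5), $\mathbb E_c\|Y_c\Pi_F\|^2\le k\theta$. Then (6) gives mean absolute value at most $\sqrt{k\theta}/\eta=\eta$.

Hence some $T$ makes both difference arrays $O(b^2\eta)$ in $|\cdot|_\nu$.

*Restoring feasibility.* By Markov's inequality, $|P'_cP_c'^\top-P_cP_c^\top|\le\sqrt\eta$ outside a set of blocks of mass $O(b^2\sqrt\eta)$. For these good blocks, the rows of $P'_c$ have norm at most 2. Since $\mathcal P_c$ is invariant under orthogonal maps of the rows, Fact A.2 places $P'_c$ within $\eta^{1/4}$ of $\mathcal P_c$. It is thus within $2\eta^{1/4}$ of an element of $A_c$.

Choose these elements for the good blocks and arbitrary elements for the others. Gram entries of attacks are bounded by 4, so the total error is $O(b^4\eta^{1/4})$.

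### D.3 Case $p=\infty$

The columns of $\sqrt d\,P_c$ range independently over one convex subset of $[-1,1]^b$. Let $\mathcal N_c$ be an $\eta$-net of this set, of size $(b/\eta)^{O(b)}$. Let $z_{cj}$ be column $j$ of $\sqrt d\,Z_c$, with entries clipped to $[-1/\eta,1/\eta]$. For $g\in\prod_c\mathcal N_c$, put
$$D^j(g)_{cc'}=z_{cj}g_{c'}^\top+g_cz_{c'j}^\top+g_cg_{c'}^\top.$$
These entries are bounded by $3/\eta$. For a multiset $K$ of coordinates, let $\mathcal D(K)$ consist of all averages $|K|^{-1}\sum_{j\in K}D^j(g^j)$, with a separate choice of $g^j$ for each occurrence.

Clipping moves a number $z$ by at most $\eta z^2$, and every row of $\sqrt d\,Z_c$ has mean square at most 1. So the sets $\{G(P)-G(0)\}$ and $\mathcal D([d])$ approximate each other entrywise within $O(\eta)$.

We will find a small $K$ such that $\mathcal D(K)$ is close to $\mathcal D([d])$ for every $\nu$. We then take
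$$A_c=\mathcal N_c^K,\qquad\hat G=G(0)+|K|^{-1}\sum_{j\in K}D^j(g^j).$$
If $d\le\eta^{-4}$, take $K=[d]$. Otherwise proceed as follows.

*Convexification.* Suppose $|K|\ge\eta^{-4}$. Each point of $\operatorname{conv}\mathcal D(K)$ is the expectation of an element of $\mathcal D(K)$ with independent random $g^j$. Every entry of this element has standard deviation at most $3\eta$. Thus $\mathcal D(K)$ is within $O(b^2\eta)$ of its convex hull, and so is $\mathcal D([d])$.

*Support functions.* The seminorm $|D|_\nu$ is the maximum of
$$\langle Y,D\rangle_\nu=\mathbb E_{c,c'}\langle Y_{cc'},D_{cc'}\rangle+\mathbb E_c\langle Y_c,D_{cc}\rangle$$
over matrices $Y_{cc'},Y_c$ with entries in $[-1,1]$. Define
$$\varphi_j(\nu,Y)=\max_g\langle Y,D^j(g)\rangle_\nu.$$
By the minimax theorem, the Hausdorff distance between the two convex hulls is the maximum over $Y$ of the absolute difference between the averages of $\varphi_j(\nu,Y)$ over $K$ and over $[d]$.

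*A short list of tests.* Each $\varphi_j$ is an optimum of the kind in Lemma C.1, with $r=2$ and payoffs bounded by $B=6b^2/\eta$. For some $s_0=\mathrm{poly}(b/\eta)$, we therefore have
$$|\mathbb E\,\varphi_j(\nu_{s_0},Y)-\varphi_j(\nu,Y)|\le\eta\quad\text{for all }j,\nu,Y.$$
Rounding $Y$ toward zero to multiples of $\eta/B$ costs at most another $\eta$.

Call the resulting functions $j\mapsto\varphi_j(\nu_{s_0},Y)$ *tests*. A test is determined by $s_0$ blocks and at most $2s_0^2b^2$ rounded entries. Over all $\nu$ and $Y$ there are at most
$$N_0=h^{s_0}(3B/\eta)^{2s_0^2b^2}$$
tests, and each can be evaluated by enumeration. Every function $j\mapsto\varphi_j(\nu,Y)$ is uniformly within $2\eta$ of a convex combination of tests.

By Hoeffding's inequality, some multiset $K$ with $\eta^{-4}\le|K|=O(B^2\eta^{-2}\log N_0)$ preserves the average of every test within $\eta$. The method of conditional expectations, applied to the exponential moments, finds it deterministically.

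The convex hulls are then within $5\eta$ of each other for every $\nu$. The total error is $O(b^2\eta)$, and $\log|A_c|\le\mathrm{poly}(b/\eta)\log h$. ∎

## E Proof of Proposition 3.4

Apply Proposition 3.3 and define finite payoffs $F_J(\operatorname{proj}_{\mathcal K}\hat G(a)_J)$, with optimum $\mathrm{OPT}$. Projection onto $\mathcal K$ is nonexpansive, and $\mathbb E_J\|D_J\|\le r^2|D|_\nu$. Jensen's inequality gives, for every $\nu$,
$$|\mathrm{OPT}(\nu)-\mathrm{opt}(\nu)|\le L(r^2\eta)^{1/4}.\tag{7}$$

First let $\nu$ be supported on at most $s^3$ blocks, and compress only those blocks. By (7) and Lemma C.1, there is a universal $c\ge1$ such that, for $s\ge3$,
$$\mathbb E|\mathrm{opt}(\nu_s)-\mathrm{opt}(\nu)|\le2L(r^2\eta)^{1/4}+O\big(Lr(b\log s/\eta)^cs^{-1/4}\big).$$
With $\eta=\frac12s^{-1/(8c)}$, this is at most $As^{-\beta}$, where $A=\mathrm{poly}(Lrb)$ and $\beta\in(0,1)$ is universal.

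For general $\nu$, put $e_s=\mathbb E|\mathrm{opt}(\nu_s)-\mathrm{opt}(\nu)|$. Draw $s^3$ blocks, and then draw $s$ of their positions with replacement. With probability at least $1-1/s$ the positions are distinct. Conditioned on this event, the selected blocks are independent draws from $\nu$. Applying the preceding bound to $\nu_{s^3}$ gives
$$e_s\le e_{s^3}+As^{-\beta}+2L/s.$$
Since $\mathrm{opt}$ is continuous on a finite simplex, $e_s\to0$. For $s^\beta\ge2$, iteration yields
$$e_s\le(A+2L)\sum_{j\ge0}s^{-\beta3^j}\le2(A+2L)s^{-\beta}.$$
For smaller $s$, the final bound follows from $e_s\le2L$.

Now choose $s=\mathrm{poly}(Lrb/\varepsilon)$ with $e_s\le\varepsilon/8$. Given a sample, compress its at most $s$ blocks and enumerate all assignments. By (7), this computes $\mathrm{opt}(\nu_s)$ within $\varepsilon/2$ in time $2^{\mathrm{poly}(Lrb/\varepsilon)}$.

The deterministic algorithm averages these values over all $h^s$ samples, weighted by their probabilities. For the randomized algorithm, Markov's inequality shows that one sample gives error at most $\varepsilon$ with probability at least $3/4$. Take the median of $O(\log(1/\xi))$ runs. ∎

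## F Proofs of Theorem 3.5 and Corollary 3.6

**Part (b).** Take $F_J=\sigma f_J$ from Proposition 3.2. For a suitable $r=\mathrm{poly}(b\Lambda/\varepsilon)$, we have $|\mathrm{opt}(\nu)-V^*|\le\varepsilon/4$. Estimate $\mathrm{opt}(\nu)$ within $\varepsilon/4$ by Proposition 3.4, and subtract $\varepsilon/2$. There are at most $n$ blocks.

**Part (a).** Let each $i\in I$ choose any vector of norm at most $\Lambda$ in $\mathbb R^{m+1}$, and let $G$ be their Gram matrix. This is an instance of (1) with zero clean features, $p=2$, the linear kernel and width 1. Its distribution from App. B is
$$\nu_i=C/W,\qquad\nu_t=1/W,\qquad W=Cm+1\le2\Lambda.$$
Define
$$v(G)=\mathbb E_{(i,j)\sim\nu^2}\operatorname{dist}\big(G_{ij},[Q^L_{ij},Q^U_{ij}]\big),\qquad\lambda=\frac{12\Lambda^4}\varepsilon,\qquad\Omega=\min_G\big(\sigma f(G)+\lambda v(G)\big).$$
Every attainable kernel, restricted to $I$, is such a $G$ with $v(G)=0$. Hence $\Omega\le V^*$.

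Conversely, given $G$, clip its entries to the bounds to obtain $Q'$. By Lemma A.1, $Q'$ has a KKT point, which is feasible for the MILP. Inequality (3) and $\sqrt x\le\varepsilon/4+x/\varepsilon$ give
$$V_{\rm MILP}\le\sigma f(G)+4\Lambda^2v(G)+\sqrt{8\Lambda^4v(G)}\le\sigma f(G)+\lambda v(G)+\varepsilon/4.$$
Thus $V_{\rm MILP}-\varepsilon/4\le\Omega\le V^*$.

Let $F_J$ be $\sigma f_J$ plus $\lambda$ times the violation of the pair $(J_1,J_2)$. Each interval contains a clean entry of absolute value at most $\Lambda^2$, so these are valid payoffs with $L=\mathrm{poly}(\Lambda/\varepsilon)$. Propositions 3.2 and 3.4 estimate $\Omega$ within $\varepsilon/4$, using $h=m+1$ blocks. Subtracting $\varepsilon/4$ gives the required $V$.

The randomized bounds in both parts follow from Proposition 3.4. ∎

**Corollary 3.6.** Lipton and Tarjan (1980) show that, in any planar graph, one can efficiently delete at most a $\gamma$ fraction of the nodes and leave components of size $O(\gamma^{-2})$. Apply this to the subgraph induced by the radius-$K$ balls around $I$. It has at most $2mB$ nodes.

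Drop from the loss every labeled node whose ball contains a deleted node. At most $2\gamma B^2m$ nodes are dropped. For any attack, apply (2) to the reduced SVM, using the full primal solution and the restricted dual solution. The solution moves by at most $\|\sum_{i\text{ dropped}}\alpha_i^*y_i\Phi_i\|$. The prediction therefore moves by at most $\gamma B^2\mathrm{poly}(\Lambda)$. Choose $\gamma$ to make this at most $\varepsilon/4$.

The ball of each remaining labeled node lies in one component. Merge the ball of $t$ with all components it meets. The relevant indices in the resulting parts form a partition of width $O(B\gamma^{-2})$. Indeed, each relevant $k$ lies in the same part as all $u$ with $N_{ku}\ne0$, and all remaining labeled nodes are local. Apply part (b) with the original sign $\sigma$ and tolerance $\varepsilon/2$, and subtract $\varepsilon/4$. ∎

## G Proof of Theorem 4.1

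Let $H$ be a graph with $n_H$ vertices, maximum degree 3 and independence number $\iota$. We use two known facts.

- For some $\gamma>0$, given $H$ and an integer $\theta\in[n_H]$, it is NP-hard to distinguish $\iota\ge\theta+\gamma n_H$ from $\iota\le\theta-\gamma n_H$ (Berman and Karpinski, 1999).
- Under ETH, $\iota$ cannot be computed in time $2^{o(n_H)}$ (Johnson and Szegedy, 1999; Impagliazzo et al., 2001).

For $x\in[-1,1]^{n_H}$, let
$$\Psi(x)=\sum_{uv\in E(H)}(x_u+x_v)_+-\sum_u(x_u)_+.$$
Then $\min\Psi=-\iota$. To attain this value, set $x=1$ on a maximum independent set and $x=-1$ elsewhere. For the lower bound, consider the subgraph induced by $\{u:x_u>0\}$. Its edges cancel the negative terms of all its nonisolated vertices, and its isolated vertices form an independent set.

**Part (a).** Let $\theta\in(0,n_H)$ be a half-integer. Set $C=1$ and all labels to $+1$. Create main points $u,u'$ for each vertex and $e$ for each edge, $n_0$ in total. Add $T=48n_0$ anchor points. The symmetric kernel has the following entries.

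- The main block is $\mathrm{Id}-B/10$, where $B$ is the adjacency matrix joining each $u$ to $u'$ and to its incident edges.
- All entries of the anchor block are $1/(4T)$.
- Each anchor has entry $1.1/T$ with $e$, entry $1.05/T$ with $u'$, and entry $\rho_u/T$ with $u$.
- The test row is $1$ at $e$, $-1$ at $u'$, $0$ at $u$, and $\theta/(20T)$ at each anchor. Also $Q_{tt}=12n_0$.

The adversary chooses each $\rho_u\in[0,2]$. The corresponding entries have bounds $[0,2/T]$, and all other entries are fixed.

These matrices are PSD. To see this, replace the identical anchors by their sum. The $2\times2$ block of this sum and $t$ has diagonal $12n_0$ and off-diagonal $\theta/20$, so its eigenvalues are at least $11n_0$. The main block has eigenvalues at least $0.6$, and the cross block has squared Frobenius norm at most $5n_0$. Since $5n_0/0.6<11n_0$, the Schur complement is positive definite.

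For every matrix within the bounds, each anchor has margin at most $1/4+2n_0/T<1$. Its dual variable is therefore 1. With $x_u=2\alpha_u-1$, the KKT conditions force
$$\alpha_{e}=(x_u+x_v)_+/20\quad\text{for }e=uv,\qquad\alpha_{u'}=(x_u)_+/20.$$
The prediction is $(\theta+\Psi(x))/20$.

Conversely, the adversary realizes any $x$ by setting
$$\rho_u=1-\alpha_u+\tfrac1{10}\Big(\alpha_{u'}+\sum_{e\ni u}\alpha_e\Big)\in[0,2],$$
which gives $u$ margin 1. Take the matrix realizing $x=0$ as the clean kernel. Then $\sigma=1$ and
$$V_{\rm MILP}=V^*=(\theta-\iota)/20.$$
This has absolute value at least $1/40$, so tolerance $1/100$ determines its sign. Since $\Lambda=m=49n_0=O(n_H)$ is a valid scale, both claims follow.

**Part (b).** Take a gap instance $(H,\theta)$. Create two labeled hubs, with labels $+1$ and $-1$, and one controlled node for each vertex of $H$. Set $\delta=1$ and $C=\frac12$. A *gate* is a node with exactly three neighbors: one hub and two inputs. Attach the following gates.

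- To the positive hub, attach a gate with inputs $u,v$ for each edge $uv$ of $H$.
- To the positive hub, also attach $\theta$ gates whose inputs are new leaves with features 1 and 0.
- To the negative hub, attach a gate with inputs $u$ and a new leaf for each vertex $u$.
- Pad both hubs to degree $D=3n_H$ with gates whose inputs are new leaves.

Place $t$ in a separate component of two adjacent nodes, both with feature 1. All unspecified features are 0.

In dimension one, $\kappa_R$ has feature map $\phi(z)=\sqrt2\,(z_+,(-z)_+)$. The aggregated feature $(N\tilde X)_k$ is 0 at each hub. At a gate, it is the sum of the inputs divided by 4 for GCN and by 3 for GraphSAGE. Thus each hub has $\|\Phi_i\|^2\le8/9$. Both margins are below 1, so $\alpha=(C,C)$ under every attack.

The test feature is $\phi(1)$ for GCN and $2\phi(2)$ for GraphSAGE. If the controlled nodes have features $x$, the predictions are respectively
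$$\frac{\theta+\Psi(x)}{4(D+1)}\qquad\text{and}\qquad\frac{4(\theta+\Psi(x))}{3D}.$$
Both are positive on the clean graph, and the scale is 2. Since $\min\Psi=-\iota$, the two cases of the gap problem give $V^*\le-\gamma/16$ and $V^*\ge\gamma/16$. All $\ell_p$ norms coincide for $d=1$, so the result holds for every $p$. ∎
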